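# Reward Learning from Myopic Human Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A myopic annotator compares two trajectory segments mostly by how they end. Bukharin et al. test their robust reward learner $R^3M$ against such an annotator, but their theory requires sparse corruption, and on long segments half of the myopic labels are wrong. We determine what $R^3M$ learns from these labels. Our main theorem gives the long-segment limit of the population solution, up to scale and potential shaping, in finite ergodic Markov decision processes and for every regularization level, including plain cross-entropy. Under noisy dynamics, every regularization level yields the policy gradient of the annotator's win rate. Under deterministic dynamics, cross-entropy also subtracts exactly half of the annotator's preference for the final state. This leads to a dichotomy for high-temperature Bradley–Terry annotators. If no controllable feature of the state evolves deterministically, the learned policy is optimal for every reward. Otherwise, for some reward, it is the worst policy. For the deterministic annotator of Bukharin et al., mild myopia is harmless in every environment, while one of their own discount values can produce a policy worse than the behavior policy. Finally, a least-squares learner with a perturbation factor tied to the start state removes the bias exactly, at every segment length.

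## 1 Introduction

Reinforcement learning from human feedback (RLHF) usually assumes that an annotator ranks two trajectory segments by their total rewards [2]. An annotator who watches a long clip may remember little except its end. The *myopic noise model* [3] captures this by weighting step $t$ of an $m$-step segment by $\gamma^{m-t}$.

Bukharin et al. [1] use this model to evaluate $R^3M$, which adds an $\ell_1$-penalized perturbation factor to each comparison. Their guarantee covers horizon one and a sublinear number of corrupted labels. Myopic corruption is far from that regime. As $m$ grows, the label becomes independent of which segment has the larger return, and the learner's sum-of-rewards model is misspecified. We therefore ask: *which reward does $R^3M$ learn from a myopic annotator, and when is its optimal policy correct?*

The answer depends on the transition kernel. Suppose that some feature $h$ of the next state is determined by the current state and action. Then the reward $h(s_{t+1})-h(s_t)$ telescopes along a segment, and the learner uses it to fit the annotator's attention to the end. This term has no effect on any policy, but it absorbs part of the signal. Without such a feature, nothing is absorbed.

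Theorem 1 makes this precise for all regularization levels. Theorem 2 shows that a controllable feature of this kind is necessary and sufficient for failure under a high-temperature annotator. Theorem 3 treats mild myopia, and Theorem 4 gives an exact correction. Section 5 solves a three-state example in which arbitrarily small transition noise turns a harmful learned policy into a nearly optimal one.

## 2 Related works

**Robust reward modeling.** The myopic annotator comes from the B-Pref benchmark [3] and serves as an empirical test in [1, 4]. Guarantees for corrupted preferences, such as [1, 5, 6], degrade with the number of corrupted labels and give no consistency when half are wrong. We know of no earlier characterization of the reward learned from this annotator.

**Misspecified preference models.** When every alternative has a free score, a Bradley–Terry fit ranks alternatives by Borda count [7]. Our scores must instead be additive along a Markov chain. Knox et al. [8] show that regret-based preferences make the learner recover the optimal advantage function; there the annotator's score is itself additive. The closest work is by Marklund, Infanger and Van Roy [9], whose annotator adds a terminal value to the return. For one-transition segments with a common start, they show that the learner recovers this value and can select the worst policy. They discuss longer segments informally. We treat long segments in general environments and characterize when failure occurs. Misspecified discounting in inverse reinforcement learning is studied in [10].

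**Techniques.** Policy invariance under shaping is due to [11]. An $\ell_1$-penalized case-specific parameter is known to linearize the logistic loss [12]. Our insensitivity to the loss is related to regression under link violation [13]. The proof of Theorem 4 adapts compatible function approximation [14] and the episodic natural actor-critic [15], which regresses returns on summed scores with a start-state baseline.

## 3 Reward learning from myopic human feedback

We first describe the labels and the learner, and then the quantities that determine the learned policy.

### 3.1 Myopic corruption

Consider a Markov decision process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$, kernel $P$ and true reward $r$. Write $x=(s,a)$. Throughout, the behavior policy $\pi$ satisfies the following.

**Assumption 1.** We have $\pi(a|s)>0$ for all $(s,a)$, and the induced chain is irreducible and aperiodic.

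Let $\mu$ be the stationary law, with inner product $\langle f,g\rangle=\mu(fg)$ and norm $\|\cdot\|$. A segment $z=(x_1,\dots,x_m)$ is drawn from the stationary chain. Its endpoints are $s^{\rm in}=s_1$ and $s^{\rm out}=s_{m+1}$. Tildes denote an independent second segment. The label $Y_m\in\{\pm1\}$ satisfies

$$
\mathbb E[Y_m\mid z,\tilde z]=\chi\Big(\sum_{t=1}^m\gamma^{m-t}\big(r(x_t)-r(\tilde x_t)\big)\Big),\qquad 0<\gamma<1,
$$

where $\chi:\mathbb R\to[-1,1]$ is odd and nondecreasing. The Bradley–Terry annotator has $\chi(t)=\tanh(t/2)$. The annotator of [1] has $\chi=\operatorname{sgn}$. By exchangeability, its fixed tie-breaking rule gives the same population loss as a fair coin.

### 3.2 Method

For a candidate reward $f$, put $f(z)=\sum_tf(x_t)$ and $\Delta_f=f(z)-f(\tilde z)$. Thus the learner uses undiscounted segment sums. Minimizing over the perturbation factor in $R^3M$ gives

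$$
\rho(t)=\min_\delta\{-\log\sigma(t+\delta)+\lambda|\delta|\},\qquad \psi(t):=-\rho'(t)=\min\{\sigma(-t),\lambda\}.
$$

Here $\sigma$ is the sigmoid, and $\lambda\in(0,1]$ is normalized per sample, as in the algorithm of [1]. The minimizing factor is $(T-t)_+$, where $T=\log(1/\lambda-1)$. The case $\lambda=1$, $T=-\infty$ is cross-entropy. We study the infinite-data solution

$$
\hat r_m\in\arg\min_{f:\mathcal S\times\mathcal A\to\mathbb R}L_m(f),\qquad L_m(f)=\mathbb E\,\rho(Y_m\Delta_f).
$$

As in the policy objective of [1], policies are evaluated in stationarity. The value of a policy for $f$ is $\nu(f)$, where $\nu$ is its stationary state-action law. The feasible laws $\nu$ form a polytope, and we identify policies with them.

### 3.3 Rewards up to shaping

Define, under $\pi$,

$$
Q_f(x)=\sum_{t\ge0}\mathbb E[f(x_t)-\mu(f)\mid x_0=x],\qquad V_f(s)=\sum_a\pi(a|s)Q_f(s,a),\qquad A_f=Q_f-V_f.
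$$

For $h:\mathcal S\to\mathbb R$, let $Ph(x)=\sum_{s'}P(s'|x)h(s')$ and $\partial h(x)=Ph(x)-h(s)$. Every stationary $\nu$ has $\nu(\partial h)=0$, and

$$
f=\mu(f)+A_f-\partial V_f. \tag{1}
$$

The direction of $A_f$ therefore determines how $f$ ranks **all** policies. The polytope has finitely many vertices, so if this direction is close enough to that of $A_g$, every optimal policy for $f$ is optimal for $g$.

Let $\Phi=\{\phi:\sum_a\pi(a|s)\phi(s,a)=0\text{ for all }s\}$. For $\phi\in\Phi$, let $\mu_\epsilon$ be the stationary law of $\pi_\epsilon=\pi(1+\epsilon\phi)$. Then (1) gives

$$
\tfrac{d}{d\epsilon}\mu_\epsilon(f)\big|_{\epsilon=0}=\langle A_f,\phi\rangle. \tag{2}
$$

We call $f$ *nontrivial* if $A_f\ne0$, that is, if policies do not all have the same value.

### 3.4 The long-segment experiment

Take two independent stationary pasts $(x_t)_{t\le0}$ and $(\tilde x_t)_{t\le0}$, with next states $s^{\rm out}$ and $\tilde s^{\rm out}$. Draw $s^{\rm in}$ and $\tilde s^{\rm in}$ from $\mu$, independently of everything else. Put

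$$
U^{(k)}=\sum_{0\le j<k}\gamma^jr(x_{-j}),\qquad U=U^{(\infty)},
$$

and let $Y\in\{\pm1\}$ have conditional mean $\chi(U-\tilde U)$.

For a random variable $Z$, define its *policy gradient* $\mathsf G[Z]\in\Phi$ by

$$
\langle \mathsf G[Z],\phi\rangle=\sum_{j\ge0}\mathbb E[Z\phi(x_{-j})],\qquad\phi\in\Phi.
$$

The series converges absolutely in every use below. The definition of $Q_f$ gives

$$
\mathsf G[f(x_{-j})]=A_f,\qquad \mathsf G[h(s^{\rm out})]=A_h,\qquad \mathsf G[U]=\frac{A_r}{1-\gamma}. \tag{3}
$$

We call $W=\mathsf G[Y]$ the *win-rate gradient*. It is the long-segment limit of the gradient of the expected label when $\pi_\epsilon$ is compared with $\pi$ (see Theorem 4).

## 4 Theoretical analysis

We need the label to forget the distant past.

**Assumption 2.** For some $C$ and $\vartheta<1$, and all $k$,
$$\mathbb E|\chi(U^{(k)}-\tilde U^{(k)})-\chi(U-\tilde U)|\le C\vartheta^k.$$

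**Lemma 1.** *Assumption 2 holds if $\chi$ is Lipschitz. It holds for $\chi=\operatorname{sgn}$ whenever $U$ is not almost surely a function of $s^{\rm out}$.*

Define the space of *deterministic features*

$$
\mathcal H=\{h:\mathcal S\to\mathbb R\ :\ \mu(h)=0,\ h\text{ is constant on the support of }P(\cdot|x)\text{ for every }x\}.
$$

These are the centered functions of the Gács–Körner common part [16] of $x_t$ and $s_{t+1}$. If transitions have full support, $\mathcal H=\{0\}$. If they are deterministic, $\mathcal H$ contains every centered function of the state.

Write $\Pi Z$ for the $h\in\mathcal H$ minimizing $\mathbb E(Z-h(s^{\rm out}))^2$. For $h\in\mathcal H$, telescoping gives

$$
\Delta_{\partial h}=H_h:=h(s^{\rm out})-h(s^{\rm in})-h(\tilde s^{\rm out})+h(\tilde s^{\rm in}).
$$

In the long-segment experiment, let

$$
h^*\in\arg\min_{h\in\mathcal H}\mathbb E\,\rho(YH_h),\qquad e_\lambda=Y\psi(YH_{h^*}). \tag{4}
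$$

Lemma 4 shows that $h^*$ exists and that the residual $e_\lambda$ does not depend on its choice.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\lambda\in(0,1]$. Minimizers $\hat r_m$ exist for all large $m$. If $\mathsf G[e_\lambda]\neq0$, every choice of minimizers satisfies*

$$
\frac{A_{\hat r_m}}{\|A_{\hat r_m}\|}\longrightarrow\frac{\mathsf G[e_\lambda]}{\|\mathsf G[e_\lambda]\|}.
$$

*Moreover:*

1. *If $\mathcal H=\{0\}$, then $\mathsf G[e_\lambda]=\min\{\lambda,\tfrac12\}\,W$.*
2. *In every MDP, cross-entropy has $2\,\mathsf G[e_1]=W-\tfrac12A_{\Pi Y}$.*

Section 7 contains the proof. In a deterministic MDP, $\Pi Y(s)=\mathbb E[Y\mid s^{\rm out}=s]$. Part 2 then says that the learner penalizes each state by half of the annotator's preference for segments ending there.

**Remark 1.** If $r$ is nontrivial, Lemma 2(b) gives $\mathbb P(Y_m\ne\operatorname{sgn}\Delta_r)\to\frac12$. If $\mathcal H=\{0\}$, Lemma 4 shows that the fitted margins tend to zero in probability. The fraction of nonzero perturbation factors then tends to $0$ for $\lambda>\frac12$ and to $1$ for $\lambda<\frac12$. The limiting ranking of policies is the same in both cases.

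**Remark 2.** The gradient $W$ can be exactly proportional to $A_r$. Let $\chi=\operatorname{sgn}$, $\gamma\le\frac12$ and $r\in\{0,1\}$, and suppose $\pi$ earns reward $1$ with probability $\frac12$ in every state. The rewards are independent fair bits, compared lexicographically from the end. The mean of $Y$ given the first past is therefore $\sum_j2^{-j}(r(x_{-j})-\frac12)$, and $W=2A_r$.

We next characterize the environments in which myopia can do harm. The parameter $\eta>0$ below is the annotator's inverse temperature.

**Theorem 2.** *Fix $\gamma\in(0,1)$. Let the annotator use the link $t\mapsto\chi(\eta t)$, where $\chi$ is $C^2$ and $\chi'(0)>0$. For every $\lambda\in(0,1]$, as $\eta\to0$,*

$$
\mathsf G[e_\lambda]=\eta\,\psi(0)\chi'(0)\Big(\frac{A_r}{1-\gamma}-\frac12A_{\Pi U}\Big)+O(\eta^2). \tag{5}
$$

*The following conclusions hold for each $\lambda$, all sufficiently small $\eta$, and then all sufficiently large $m$.*

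1. *If $\mathcal H$ has no nontrivial element, then for every nontrivial $r$, every optimal policy for $\hat r_m$ is optimal for $r$.*
2. *Otherwise there is a nontrivial $r$, independent of $\lambda$, such that every optimal policy for $\hat r_m$ **minimizes** the value of $r$.*

The reward in part 2 depends on $\gamma$. For a fixed reward, sufficiently mild myopia is harmless for the annotator of [1], whatever the dynamics.

**Theorem 3.** *Let $\chi=\operatorname{sgn}$, let $r$ be nontrivial, and let $\lambda\in(0,1]$. There is $c>0$ such that $\sqrt{1-\gamma}\,\mathsf G[e_\lambda]\to cA_r$ as $\gamma\uparrow1$. For every $\gamma<1$ close enough to $1$ and all sufficiently large $m$, every optimal policy for $\hat r_m$ is optimal for $r$.*

In this regime, too, asymptotically half of the labels are wrong.

Finally, the bias caused by $\mathcal H$ can be removed without knowing $P$, $\gamma$ or $\chi$. We use the square loss, tie the perturbation factor to the start states, and add it back to the reward.

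**Theorem 4.** *Fix any $m\ge1$ and any label rule for which $\mathbb E[Y_m\mid z,\tilde z]$ is antisymmetric. Let $(\hat f,\hat g)$ minimize*

$$
\mathbb E\big(Y_m-\Delta_f-g(s^{\rm in})+g(\tilde s^{\rm in})\big)^2,
$$

*and put $\bar r_m=m\hat f+\hat g$. Then, for every $\phi\in\Phi$,*

$$
\langle A_{\bar r_m},\phi\rangle=\tfrac d{d\epsilon}\,\mathbb E_{z\sim\pi_\epsilon,\ \tilde z\sim\pi}[Y_m]\Big|_{\epsilon=0}.
$$

*If $\mathbb E[Y_m\mid z]=\mathrm{const}+\sum_tw_tr(x_t)$, then $A_{\bar r_m}=(\sum_tw_t)A_r$. For a myopic annotator satisfying Assumption 2, $A_{\bar r_m}\to W$ in every MDP.*

Theorems 2–4 are proved in Appendix B.

## 5 An exactly solvable example

**Setup.** Let $\mathcal S=\mathcal A=\{-1,0,1\}$ and $r(s,a)=a-s/2$. In every state, $\pi$ draws its action from $p=(\frac14,\frac12,\frac14)$. The next state equals the action, except that with probability $\varepsilon$ it is redrawn from $p$. The annotator has $\chi=\operatorname{sgn}$ and $\gamma=0.3$, one of the settings in [1]. At $\varepsilon=0$, the optimal value is $\frac12$ and the behavior policy has value $0$.

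**Proposition 1.** *Fix any $\lambda\in(0,1]$. If $\varepsilon=0$, the learned policy has true value $-\frac14$ for all large $m$. If first $m\to\infty$ and then $\varepsilon\downarrow0$, its true value tends to $\frac12$.*

*Proof.* Let $\varepsilon=0$. The states are i.i.d., and $U=s^{\rm out}-0.2\sum_{j\ge0}\gamma^js_{-j}$, so Lemma 1 applies. Since $0.4/(1-\gamma)<1$ and $2\gamma/(1-\gamma)<1$, the comparison is lexicographic. The larger $s^{\rm out}$ wins, and ties go to the smaller $s_0$, then the smaller $s_{-1}$, and so on.

Put $D=s^{\rm out}-\tilde s^{\rm out}$ and $D_0=s^{\rm in}-\tilde s^{\rm in}$. Given the first past, $Y\mathbf 1_{D\ne0}$ has mean $\frac34s^{\rm out}$, and $Y\mathbf 1_{D=0}$ has mean

$$
-\tfrac34\sum_{j\ge0}p(a_0)\cdots p(a_{-j})\,s_{-j}.
$$

The variable $s_{-j}=a_{-j-1}$ is centered and independent of the other actions. Thus only $\phi(x_{-j})$ and $\phi(x_{-j-1})$ correlate with the $j$-th summand. Its first $j$ factors then average to $(3/8)^j$, so its gradient is $(3/8)^jA_{s\,p(a)}$. Summing gives

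$$
\mathsf G[Y\mathbf 1_{D=0}]=-\tfrac65A_{s\,p(a)},\qquad W=\tfrac3{20}A_{f_1},\qquad f_1(s,a)=\begin{cases}3s,&a\ne0,\\ s,&a=0.\end{cases}
$$

By convexity and the symmetry $s\mapsto-s$, we may take $h^*(s)=\alpha s$. Then $YH_{h^*}=\alpha K$, where $K$ has the law of $|D|-D_0$. The law of $D_0$ is $(1,4,6,4,1)/16$ on $\{-2,\dots,2\}$. The law of $K$ is $(6,32,70,80,50,16,2)/256$ on $\{-2,\dots,4\}$.

Put $c_d=\mathbb E\psi(\alpha(d-D_0))$ and $\psi_k=\psi(\alpha k)$. The first-order condition $\mathbb E[K\psi(\alpha K)]=0$ reads

$$
0=-3\psi_{-2}-8\psi_{-1}+20\psi_1+25\psi_2+12\psi_3+2\psi_4=16\,(4c_1+2c_2-3c_0).
$$

Averaging $e_\lambda$ over $D_0$ gives $Yc_{|D|}$. Given the first past, the part with $D\ne0$ has mean $(c_1/2+c_2/4)s^{\rm out}=\frac38c_0s^{\rm out}$. Therefore

$$
\mathsf G[e_\lambda]=\tfrac{3c_0}{40}A_{f_2},\qquad f_2(s,a)=\begin{cases}s,&a\ne0,\\-3s,&a=0,\end{cases}\qquad c_0>0.
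$$

The vertices of the policy polytope are the simple cycles. The means of $f_2$ are $0,\pm1$ on loops, $0,\pm\frac32$ on two-cycles and $\pm\frac43$ on three-cycles. The unique maximizer alternates between $-1$ and $0$, and its true value is $-\frac14$.

For $\varepsilon>0$ we have $\mathcal H=\{0\}$, so the limiting direction is that of $W_\varepsilon$. The proof of Lemma 1 gives constants uniform over $\varepsilon\le\frac12$. Truncating the label and the series then shows $W_\varepsilon\to W_0$.

The unique optimum for $f_1$ is the loop at $1$. It is the limit of the stationary laws of the policy that always plays $1$. Any limit of feasible laws is feasible at $\varepsilon=0$, so the maximizers for $W_\varepsilon$ converge to this loop, whose value is $\frac12$. ∎

By Theorem 4, the corrected reward $\bar r_m$ selects the optimal policy for large $m$ even at $\varepsilon=0$.

## 6 Discussions

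**Counting wrong labels.** In Proposition 1, the two environments have the same limiting label error and arbitrarily close dynamics, yet their learned policies are far apart. The fraction of wrong labels therefore does not measure the damage done by myopia, and no choice of $\lambda$ prevents that damage.

**Scope.** Our results concern tabular rewards, unlimited comparisons from one stationary behavior policy, and stationary policy values. Theorems 1–3 take $m\to\infty$ in a fixed MDP, and Proposition 1 shows that this convergence is not uniform near deterministic dynamics. The experiments of [1] use $m=16$, neural rewards and discounted PPO. We do not claim to explain the differences they measure between $R^3M$ and cross-entropy.

## 7 Proof of Main Theorem

We split the learned reward into a telescoping part and a remainder whose segment sums are asymptotically Gaussian. The lemmas are proved in Appendix A.

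For every $f$,

$$
f(x_t)-\mu(f)=M^f_{t+1}+Q_f(x_t)-Q_f(x_{t+1}),\qquad M^f_{t+1}=A_f(x_{t+1})+\big[V_f(s_{t+1})-PV_f(x_t)\big]. \tag{6}
$$

The $M^f_t$ are bounded martingale differences, and their two summands are orthogonal. Hence

$$
\Sigma(f,g):=\lim_m\frac{\mathbb E[\Delta_f\Delta_g]}m=2\,\mathbb E[M_1^fM_1^g],\qquad \Sigma(f,\phi)=2\langle A_f,\phi\rangle\quad(\phi\in\Phi). \tag{7}
$$

In particular, $\Sigma(f,f)=0$ exactly when $A_f=0$ and $V_f\in\mathcal H$. By (1), the null space of $\Sigma$ is $\mathbb R1\oplus\partial\mathcal H$. Choose a complement $\mathcal B\supseteq\Phi$ consisting of centered functions. Then $\Sigma$ is positive definite on $\mathcal B$. Up to an irrelevant constant, write

$$
\hat r_m=\partial h_m+g_m,\qquad h_m\in\mathcal H,\quad g_m\in\mathcal B,
$$

so that $A_{\hat r_m}=A_{g_m}$.

Let $\omega_m$ consist of $Y_m$ and the four endpoint states, and let $\omega$ be its long-segment counterpart. Both lie in the finite set $\Omega=\{\pm1\}\times\mathcal S^4$.

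**Lemma 2.**

*(a) The law of $\omega_m$ converges to that of $\omega$ exponentially fast.*

*(b) The pair $(\omega_m,(\Delta_g/\sqrt m)_g)$ converges in law to $(\omega,(\Gamma_g)_g)$, where $\Gamma$ is centered Gaussian with covariance $\Sigma$ and is independent of $\omega$. Each moment of $\Delta_g/\sqrt m$ is bounded in $m$.*

*(c) For $F:\Omega\to\mathbb R$, the limit $\ell_F(g)=\lim_m\mathbb E[F(\omega_m)\Delta_g]$ exists. If $F$ changes sign when the segments are swapped and the label is negated, then $\ell_F(\phi)=2\langle\mathsf G[F(\omega)],\phi\rangle$ for $\phi\in\Phi$.*

**Lemma 3.** *Put $\beta_m=\sqrt{m\log m}$ and $\mathcal C_m=\{s^{\rm in}=s^{\rm out},\ \tilde s^{\rm in}=\tilde s^{\rm out}\}$. For $u\in\mathcal B\setminus\{0\}$ and $t>0$, both $\mathbb P(|\Delta_u|>t\beta_m)$ and $\mathbb P(Y_m\Delta_u>t\beta_m,\ \mathcal C_m)$ equal $m^{-t^2/(2\Sigma(u,u))+o(1)}$.*

**Lemma 4.** *Problem (4) has a minimizer, and $e_\lambda$ is almost surely unique. For large $m$, $L_m$ has a minimizer. The sequence $h_m$ is bounded, its limit points solve (4), and $\sqrt m\,g_m\to0$.*

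We may pass to subsequences throughout, since the claimed limit does not depend on them. So assume $h_m\to h^*$, and put $F=Y\psi(YH_{h^*})$ and $\ell=\ell_F$. By hypothesis and Lemma 2(c), $\ell$ is nonzero on $\mathcal B$.

It suffices to show that positive multiples of $g_m$ converge to some $v$ with

$$
\Sigma(v,\cdot)=c\,\ell\ \text{ on }\mathcal B,\qquad c>0. \tag{8}
$$

Indeed, restricting (8) to $\Phi$ and using (7) gives $A_v=c\,\mathsf G[e_\lambda]$.

**Case 1: $\lambda\ge\frac12$, or $\mathbb P(YH_{h^*}>T)>0$.** Put $F_m=Y\psi(YH_{h_m})$. The first-order condition in a direction $g\in\mathcal B$ is

$$
\mathbb E[F_m(\omega_m)\Delta_g]=\mathbb E\Big[Y_m\big\{\psi(Y_mH_{h_m})-\psi(Y_mH_{h_m}+Y_m\Delta_{g_m})\big\}\Delta_g\Big]. \tag{9}
$$

Since $F_m\to F$ on the finite set $\Omega$, the left side tends to $\ell(g)$. Thus $g_m\neq0$ for large $m$. Write $g_m=\alpha_mv_m$, with $\alpha_m>0$, $\Sigma(v_m,v_m)=1$ and $v_m\to v$. By Lemma 4, $\epsilon_m:=\alpha_m\sqrt m\to0$.

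For each value of $\omega$, define

$$
q_{m,\omega}(\xi)=\frac{Y\{\psi(YH_{h_m})-\psi(YH_{h_m}+Y\epsilon_m\xi)\}}{\epsilon_m}.
$$

These functions are nondecreasing, $\frac14$-Lipschitz and zero at $0$. Along a subsequence, they converge locally uniformly to functions $q_\omega$. By Lemma 2(b), the right side of (9), divided by $m\alpha_m$, converges to

$$
\mathbb E[q_\omega(\Gamma_v)\Gamma_g]=\kappa\,\Sigma(v,g),\qquad\kappa=\mathbb E[q_\omega(\Gamma_v)\Gamma_v].
$$

Here we used $\mathbb E[\Gamma_g\mid\Gamma_v,\omega]=\Sigma(v,g)\Gamma_v$.

The integrand defining $\kappa$ is nonnegative. Where $YH_{h^*}>T$, we have $q_\omega(\xi)=\sigma'(YH_{h^*})\xi$. For $\lambda>\frac12$, this includes the event that each segment's endpoints coincide, which has positive probability. For $\lambda=\frac12$, that event has $H_{h_m}=0=T$ for every $m$, so $q_\omega(\xi)=\xi/4$ when $Y\xi>0$. Hence $\kappa>0$ throughout Case 1.

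Taking $g=v$ shows that $m\alpha_m$ has a finite limit $\alpha$. Then $\ell=\alpha\kappa\,\Sigma(v,\cdot)$, and $\alpha>0$ because $\ell\ne0$. This proves (8).

**Case 2: $\lambda<\frac12$ and $YH_{h^*}\le T$ almost surely.** Here $T>0$ and $e_\lambda=\lambda Y$, so we may take $F=\lambda Y$. The loss is linear near zero, and rare large margins determine the solution. Write

$$
\rho(t)=\rho(0)-\lambda t+J(t).
$$

The function $J$ is convex, zero on $(-\infty,T]$, positive on $(T,\infty)$, and at most $|t|$. For $u\in\mathcal B$, define

$$
\ell_m(u)=\lambda\mathbb E[Y_m\Delta_u],\qquad N_m(u)=\beta_m\mathbb E\big[J(Y_m\Delta_u/\beta_m)\mathbf 1_{\mathcal C_m}\big],\qquad \mathcal E=\{u:\Sigma(u,u)\le T^2\}.
$$

If $u$ is interior to $\mathcal E$, Lemma 3 gives $\mathbb P(|\Delta_u|>T\beta_m)\le m^{-1/2-c}$ for some $c>0$ and large $m$. Hölder's inequality with a high moment gives $\beta_m\mathbb EJ(Y_m\Delta_u/\beta_m)\to0$. Consequently,

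$$
N_m(u)\to0,\qquad \beta_m\{L_m(u/\beta_m)-\rho(0)\}\to-\ell(u). \tag{10}
$$

If $u\notin\mathcal E$, choose $t>T$ with $t^2<\Sigma(u,u)$. Lemma 3 gives

$$
N_m(u)\ge\beta_mJ(t)\,m^{-t^2/(2\Sigma(u,u))+o(1)}\to\infty.
$$

This divergence also holds along any sequence $w_m\to u\notin\mathcal E$. Choose $\theta\in(0,1)$ with $\theta u\notin\mathcal E$. By convexity,

$$
N_m(\theta u)\le\theta N_m(w_m)+(1-\theta)N_m\Big(\frac{\theta(u-w_m)}{1-\theta}\Big).
$$

The last term is bounded, by (10) at the vertices of a small simplex around $0$.

The first-order condition in (4) gives $\mathbb E[YH_k]=0$ for all $k\in\mathcal H$. Since $h_m$ is bounded, Lemma 2(a) gives $\beta_m\mathbb E[Y_mH_{h_m}]\to0$. Also, $H_{h_m}=0$ on $\mathcal C_m$. Put $u_m=\beta_mg_m$. Comparing $\hat r_m$ with the rewards in (10) yields

$$
\limsup_m\{N_m(u_m)-\ell_m(u_m)\}\le-\max_{\mathcal E}\ell. \tag{11}
$$

The sequence $u_m$ is bounded. Otherwise we could write $u_m=t_mw_m$ with $t_m\to\infty$ and $w_m\to w\notin\mathcal E$. Convexity would give $N_m(u_m)\ge t_mN_m(w_m)$, contradicting (11).

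By (11) again, every limit point of $u_m$ lies in $\mathcal E$ and maximizes $\ell$ there. The maximizer of a nonzero linear function on this ellipsoid satisfies (8). This completes Case 2.

**The explicit formulas.** If $\mathcal H=\{0\}$, then $e_\lambda=\psi(0)Y$, which proves part 1. For part 2, put $\psi_\pm(t)=\frac12\{\psi(-t)\pm\psi(t)\}$ and $H=H_{h^*}$, so that

$$
e_\lambda=Y\psi_+(H)-\psi_-(H).
$$

The function $b(s)=\mathbb E[\psi_-(H)\mid s^{\rm out}=s]$ is centered and depends only on $h^*(s)$, so $b\in\mathcal H$. The four endpoint states are i.i.d. and $\psi_-$ is odd. Each endpoint therefore contributes $\langle b,k\rangle$ to $\mathbb E[\psi_-(H)H_k]$. By (3) and the first-order condition $\mathbb E[e_\lambda H_k]=0$,

$$
\mathsf G[e_\lambda]=\mathsf G[Y\psi_+(H)]-A_b,\qquad 4\langle b,k\rangle=\mathbb E[Y\psi_+(H)H_k]\quad(k\in\mathcal H). \tag{12}
$$

For $\lambda=1$, we have $\psi_+\equiv\frac12$. Only the two final states correlate with $Y$, so $\mathbb E[YH_k]=2\langle\Pi Y,k\rangle$. Thus $b=\Pi Y/4$, which proves part 2. ∎

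## References

[1] A. Bukharin, I. Hong, H. Jiang, Z. Li, Q. Zhang, Z. Zhang, T. Zhao. Robust reinforcement learning from corrupted human feedback. arXiv:2406.15568.

[2] P. Christiano et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.

[3] K. Lee, L. Smith, A. Dragan, P. Abbeel. B-Pref: Benchmarking preference-based reinforcement learning. arXiv:2111.03026.

[4] J. Cheng et al. RIME: Robust preference-based reinforcement learning with noisy preferences. arXiv:2402.17257.

[5] D. Mandal et al. Corruption robust offline reinforcement learning with human feedback. arXiv:2402.06734.

[6] X. Ni, L. Lai. Robust risk-sensitive reinforcement learning from corrupted human feedback. arXiv:2609.38938.

[7] A. Siththaranjan, C. Laidlaw, D. Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*, 2024.

[8] W. B. Knox et al. Learning optimal advantage from preferences and mistaking it for reward. arXiv:2310.02456.

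[9] H. Marklund, A. Infanger, B. Van Roy. Misalignment from treating means as ends. arXiv:2507.10995.

[10] J. Skalse, A. Abate. Misspecification in inverse reinforcement learning. *AAAI*, 2023.

[11] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.

[12] Y. Lee, S. MacEachern, Y. Jung. Regularization of case-specific parameters for robustness and efficiency. *Statistical Science*, 2012.

[13] K.-C. Li, N. Duan. Regression analysis under link violation. *Annals of Statistics*, 1989.

[14] R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.

[15] J. Peters, S. Schaal. Natural actor-critic. *Neurocomputing*, 2008.

[16] P. Gács, J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory*, 1973.

[17] P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

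[18] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

## A Proofs of the lemmas

We use three standard facts about finite irreducible aperiodic chains. They also apply to the time-reversed chain, which has the same $\Sigma$. Constants $C$, $c>0$ and $\vartheta<1$ may change between lines.

**(M1)** In stationarity, two blocks of times separated by $k$ steps are within $C\vartheta^k$ of independent in total variation.

**(M2)** Let the functions $f_i$ be centered, and let the weight sequences $w^i$ have uniformly bounded supremum and total variation. From any starting state, $S_i=\sum_tw^i_tf_i(x_t)$ satisfies $\|S_i\|_{L^p}\le C_p(1+\|w^i\|_2)$. If the weights depend on $N$ and $N^{-1}\sum_tw^i_tw^j_t\to c_{ij}$, then $(S_i/\sqrt N)_i$ converges to a centered Gaussian with covariance $c_{ij}\Sigma(f_i,f_j)/2$.

Indeed, by (6) and summation by parts, $S_i$ is a martingale plus $O(1)$. Azuma's inequality gives the moment bound. That bound also gives convergence of the conditional covariances, so the martingale central limit theorem [17] applies.

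**(M3)** Let $S_n$ sum $u(x_t)-u(\tilde x_t)$ over $n\sim m$ steps, where $\Sigma(u,u)>0$. From any pair of starting states, and for $t>0$,
$$\mathbb P(\pm S_n>t\beta_m)=m^{-t^2/(2\Sigma(u,u))+o(1)}.$$

Indeed, Perron–Frobenius theory gives $\log\mathbb Ee^{\theta S_n}=n\theta^2\Sigma(u,u)/2+O(n|\theta|^3+1)$ for small $\theta$. The claim is then the Gärtner–Ellis theorem [18] at speed $\log m$.

To couple labels, let $\zeta$ be independent and uniform on $(-1,1)$, and put $Y^{(k)}=\operatorname{sgn}(\chi(U^{(k)}-\tilde U^{(k)})-\zeta)$. Align finite segments at their ends, so that $Y_m=Y^{(m)}$ and $Y=Y^{(\infty)}$. Assumption 2 gives

$$
\mathbb P(Y^{(k)}\ne Y^{(m)})\le C\vartheta^k,\qquad k\le m\le\infty. \tag{13}
$$

### A.1 Proof of Lemma 1

The Lipschitz case is immediate. For $\chi=\operatorname{sgn}$, put $K=2\|r\|_\infty/(1-\gamma)$ and $D_k=\gamma^{-k}(U^{(k)}-\tilde U^{(k)})$. Once $|D_k|>K$, earlier steps cannot change the sign.

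Some state has two admissible pasts with different values of $U$. By irreducibility, every state does. Hence, for a large fixed $L$, every state has two admissible $L$-step pasts whose values of $U^{(L)}$ differ by more than $2K\gamma^L$. Each has conditional probability at least some $c>0$.

Condition on the last $k$ steps of the first past and on the whole second past. At least one of these two extensions gives $|D_{k+L}|>K$. The sign is therefore unsettled after $k$ steps with probability at most $(1-c)^{\lfloor k/L\rfloor}$. ∎

### A.2 Proof of Lemma 2

For (a), replace the label by $Y^{(\lfloor m/2\rfloor)}$ using (13), and apply (M1).

For (b), take $k=\lfloor m^{1/4}\rfloor$ and replace the label by $Y^{(k)}$. Delete the first and last $2k$ steps from $\Delta_g$, which changes it by $o(\sqrt m)$. The remaining sum is asymptotically independent of the endpoints and the label by (M1). Now apply (M2).

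For (c), we may assume that $g$ is centered. Consider $\mathbb E[F(\omega_m)g(x_t)]$, and put $i=t-1$ and $j=m-t$. Replacing the label by $Y^{(\lfloor j/2\rfloor)}$ and applying (M1) twice bounds this term by $C(\vartheta^i+\vartheta^{j/2})$.

For fixed $j$, the term converges to $\mathbb E[F(\omega)g(x_{-j})]$. For fixed $i$, it converges to $\mathbb E[F(\omega)\bar g_i(s^{\rm in})]$, where $\bar g_i(s)=\mathbb E[g(x_{1+i})\mid s_1=s]$. Dominated convergence on the two halves of each segment proves that the limit exists.

If $g\in\Phi$, every $\bar g_i$ vanishes. If $F$ is antisymmetric, the two segments contribute equally. This gives the stated formula. ∎

### A.3 Proof of Lemma 3

The upper bounds follow from (M3). For the lower bound, fix $t'>t$. Put $k=\lceil C_1\log m\rceil$, and choose $k_0$ so that the $k_0$-step kernel is positive.

Reveal $\zeta$, the final states and the last $k$ steps of both segments. These determine $Y^{(k)}$. By (M3) for the reversed chains, the preceding $m-k-k_0$ steps contribute more than $t'\beta_m$ to $Y^{(k)}\Delta_u$ with probability $m^{-t'^2/(2\Sigma(u,u))+o(1)}$. The remaining $k_0$ steps produce $\mathcal C_m$ with conditional probability at least $c$.

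The omitted steps contribute only $O(\log m)$ to $\Delta_u$. For large $C_1$, (13) makes the event $Y^{(k)}\ne Y_m$ negligible. Finally, let $t'\downarrow t$. ∎

### A.4 Proof of Lemma 4

By Lemma 2(b), the convex functions $(h,u)\mapsto L_m(\partial h+u/\sqrt m)$ on $\mathcal H\times\mathcal B$ converge pointwise, hence locally uniformly, to

$$
\Lambda(h,u)=\mathbb E\rho\big(Y(H_h+\Gamma_u)\big).
$$

For $(h,u)\ne0$, the argument of $\rho$ is negative with positive probability. This is clear if $u\neq0$. If $u=0$, condition on $s^{\rm out}=\tilde s^{\rm out}$. Then $H_h=h(\tilde s^{\rm in})-h(s^{\rm in})$ is symmetric, nondegenerate and independent of $Y$.

Since $\rho\ge0$ and $\rho(t)\to\infty$ as $t\to-\infty$, the function $\Lambda$ is coercive. Thus minimizers exist for large $m$, the pairs $(h_m,\sqrt m\,g_m)$ are bounded, and their limit points minimize $\Lambda$.

If $u\neq0$, then $\Gamma_u$ has full support. Since $\rho$ is not affine, Jensen's inequality is strict and gives $\Lambda(h,u)>\Lambda(h,0)$. So every minimizer has $u=0$ and solves (4).

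If $h$ and $h'$ both solve (4), then almost surely $\rho$ is affine between $YH_h$ and $YH_{h'}$. Its derivative is equal at these two points, so $e_\lambda$ is unique. ∎

## B Proofs of Theorems 2–4

We first bound the effect of the endpoints. Let $\epsilon_0$ be the largest absolute conditional mean of $Y$ given the four endpoint states. Then

$$
|\psi_+(H)-\psi(0)|\le|\psi_-(H)|\le\frac{\epsilon_0}{\min_s\mu(s)^4}. \tag{14}
$$

The first inequality holds because $\psi(0)$ lies between $\psi(H)$ and $\psi(-H)$. For the second, let $\bar H=\max|H|$, which we may assume is positive. The function $\psi_-$ is odd and nondecreasing, so the first-order condition in (4) gives

$$
\min_s\mu(s)^4\,\psi_-(\bar H)\bar H\le\mathbb E[\psi_-(H)H]=\mathbb E[Y\psi_+(H)H]\le\epsilon_0\bar H.
$$

### B.1 Proof of Theorem 2

The link is Lipschitz on the relevant bounded interval, so Assumption 2 holds and $\epsilon_0=O(\eta)$. Put $c=\psi(0)\chi'(0)$. By (14),

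$$
\chi(\eta(U-\tilde U))\,\psi_+(H)=c\eta(U-\tilde U)+\mathcal R.
$$

For fixed endpoints, $\mathcal R$ is an $O(\eta^2)$-Lipschitz function of $U-\tilde U$ that vanishes at $0$. Truncating at $\lfloor j/2\rfloor$ steps and using (M1) gives $|\mathbb E[\mathcal R\phi(x_{-j})]|\le C\eta^2\vartheta^j\|\phi\|$. Thus $\mathsf G[\mathcal R]=O(\eta^2)$.

The second identity in (12) now gives $b=\frac12c\eta\,\Pi U+O(\eta^2)$. The first identity and (3) give (5).

If $\mathcal H$ has no nontrivial element, then $A_{\Pi U}=0$. Part 1 follows from Theorem 1 and Section 3.3.

Otherwise, fix $k\in\mathcal H$ with $A_k\ne0$. Write $U_f$ for the myopic return of a reward $f$. For $h\in\mathcal H$,

$$
U_{\partial h}=h(s^{\rm out})-(1-\gamma)\sum_{j\ge0}\gamma^jh(s_{-j}),
$$

and hence

$$
\langle h,\Pi U_{\partial h}\rangle=\frac{1-\gamma}2\sum_{j\ge0}\gamma^j\,\mathbb E\big(h(s^{\rm out})-h(s_{-j})\big)^2.
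$$

By irreducibility, this is positive for $h\ne0$. So $h\mapsto\Pi U_{\partial h}$ is invertible on $\mathcal H$. Choose $h$ such that $r=k+\partial h$ has $\Pi U_r=4k/(1-\gamma)$. Then $A_r=A_k$, and the bracket in (5) equals $-A_r/(1-\gamma)$. This proves part 2. ∎

### B.2 Proof of Theorem 3

Center $r$, and put $N=1/(1-\gamma)$, $Z=U/\sqrt N$ and $Z_k=U^{(k)}/\sqrt N$. Constants in this proof do not depend on $\gamma$. By (M2), $Z$ and $Z_k$ have uniformly bounded moments given $s^{\rm out}$. Also $\Sigma(r,r)>0$, since $A_r\neq0$.

**Anti-concentration.** Define

$$
M(\epsilon)=\max_s\sup_t\,(1+t^2)\,\mathbb P(|Z-t|\le\epsilon\mid s^{\rm out}=s).
$$

Chebyshev's inequality gives $M(1)\le C$. Take $k=\lceil aN\rceil$ with $a\ge1$, and put $\delta=\gamma^k$, so that $\delta\to e^{-a}$. We have $Z=Z_k+\delta Z'$, where $Z'$ is a time shift of $Z$. The Markov property gives $M(\delta\epsilon)\le\theta M(\epsilon)$, where

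$$
\theta=\max_s\sup_t\,(1+t^2)\,\mathbb E\Big[\frac1{1+(t-Z_k)^2/\delta^2}\,\Big|\,s^{\rm out}=s\Big].
$$

For $|t|\ge t_0\ge1$, split according to whether $|Z_k|>|t|/2$. The fourth moment bounds the expression by $8\delta^2+C/t_0^2$.

For $|t|\le t_0$, split according to whether $|Z_k-t|\le\sqrt\delta$. The Gaussian limit in (M2) bounds the expression by $(1+t_0^2)(\delta+C\sqrt\delta+o(1))$.

Choose $t_0$ large, then $a$ large, then $\gamma$ close to $1$. This makes $\theta\le\frac12$ and keeps $\delta\ge e^{-a}/2$. Iteration gives $M(\epsilon)\le C\epsilon^{c}$ for $\epsilon\le1$.

Now let $k$ be arbitrary, and write $Z=Z_k+\gamma^kZ'$. Truncation can change the sign only if $|Z-\tilde Z|\le\gamma^k|Z'-\tilde Z'|$. This event has probability at most

$$
M(\gamma^{k/2})+C\gamma^k\le Ce^{-ck/N}. \tag{15}
$$

In particular, Assumption 2 holds for $\gamma$ near $1$.

**The gradient.** Let $w$ be a function of the endpoints with $|w|\le1$, and fix $\phi\in\Phi$. Let $S_i$ sum $\phi(x_{-j})$ over $i\lceil N\rceil\le j<(i+1)\lceil N\rceil$. Replace $Y$ by $Y^{(k)}$ with $k=\lfloor i\lceil N\rceil/2\rfloor$. Cauchy–Schwarz, (M2) and (15) control the replacement, and (M1) controls the remaining term. Together they give

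$$
|\mathbb E[YwS_i]|\le C\sqrt N\,e^{-ci}. \tag{16}
$$

For fixed $I$, (M2) shows that $(Z-\tilde Z,\ N^{-1/2}\sum_{i<I}S_i)$ has a centered Gaussian limit. Its first coordinate has variance $\Sigma(r,r)/2$, and its covariance is $(1-e^{-I})\langle A_r,\phi\rangle$. Gaussian regression, followed by $I\to\infty$ using (16), yields

$$
\frac W{\sqrt N}\longrightarrow\frac{\mathbb E|\xi|}{\sqrt{\Sigma(r,r)/2}}\,A_r,\qquad\xi\sim\mathcal N(0,1).
$$

The Gaussian limit of $Z-\tilde Z$ also holds given the endpoints, so $\epsilon_0\to0$. By (12), (14) and (16),

$$
\mathsf G[e_\lambda]=\psi(0)W+o(\sqrt N).
$$

Theorem 1 and Section 3.3 finish the proof. ∎

### B.3 Proof of Theorem 4

Put $B(z)=\mathbb E[Y_m\mid z]$ and $\hat B(z)=\hat f(z)+\hat g(s_1)$. By independence and antisymmetry, the normal equations say that $\operatorname{Cov}(B-\hat B,S)=0$ for every $S$ of the form $f(z)+g(s_1)$.

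The score of the stationary segment law of $\pi_\epsilon$ at $\epsilon=0$ has this form:

$$
S=\phi(z)+\xi(s_1),\qquad \xi(s)=\tfrac d{d\epsilon}\log\mu_\epsilon(s)\big|_{\epsilon=0}.
$$

It has mean zero. Hence $\mathbb E_{\pi_\epsilon}B$ and $\mathbb E_{\pi_\epsilon}\hat B=\mu_\epsilon(m\hat f+\hat g)$ have the same derivative at $0$. By (2), that derivative is $\langle A_{\bar r_m},\phi\rangle$, which proves the identity.

If $B=\mathrm{const}+\sum_tw_tr(x_t)$, the derivative also equals $(\sum_tw_t)\langle A_r,\phi\rangle$.

For a myopic annotator, it equals $\frac12\mathbb E[Y_m\Delta_\phi]+\mathbb E[Y_m\xi(s_1)]$. By Lemma 2(a) and (c), this tends to $\langle W,\phi\rangle$. ∎
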